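# Efficient quantile combination under heteroscedasticity with general errors and growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim and Jung estimate a conditional quantile in the linear location-scale model by a weighted sum of regression quantiles. Their main theorem states that estimating the weights leaves the limiting distribution unchanged. We show that this statement omits a first-order term. We then determine the best attainable variance and construct an estimator that attains it. In fixed dimension, the only requirement on the error distribution is a positive derivative at the target quantile. Elsewhere the distribution may have atoms, no moments, or infinite Fisher information. The number of covariates may also grow as fast as $n^{1-\eta}$, for any $\eta>0$, without sparsity. Additional smoothness is then used only at the target quantile, and only for contrasts with a substantial component along the scale coefficient. A local asymptotic minimax bound shows that the variance cannot be reduced. The fitted quantiles are free of crossing with probability tending to one.

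**Keywords:** Quantile regression, heteroscedasticity, semiparametric efficiency, increasing dimension

## 1 Introduction

Pooling several quantile levels is an established way to improve regression estimates (Portnoy and Koenker, 1989; Koenker and Zhao, 1994; Zhao and Xiao, 2014; Xu and Zhao, 2022). Kim and Jung (n.d.) apply it to a specified quantile under heteroscedasticity. Their Theorem 3 treats a fixed grid of levels, a fixed number $p$ of covariates, and errors with a density. It also takes root-$n$ consistent preliminary estimators as given.

Related work goes in three directions. First, for fixed $p$ and finite Fisher information, efficient estimation in location-scale models is classical (Bickel, 1982; Drost et al, 1997), and we claim no novelty for that special case. Wang et al (n.d.) study efficiency in the larger model in which all conditional quantiles are linear. Second, Compton and Schramm (2026) and Wang and Gao (2026) allow infinite information and obtain adaptive rates for symmetric log-concave errors. Third, for growing $p$, He et al (2023) prove normality of smoothed single-quantile regression when $p^{8/3}/n\to0$. Lin et al (2024) reach $p^{3/2}/n\to0$, up to logarithms, for jackknifed smooth Z-estimators. Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) allow larger dimensions for known smooth functionals. In our problem the optimal estimating function is unknown, and the target is a quantile.

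This paper contains three results.

- **Correct limit for a fixed grid**: Estimating the weights removes the entire gain from combining in one direction (Proposition 1).
- **An efficient estimator**: We construct an estimator whose asymptotic variance is no larger than that of any fixed grid. It covers general error laws and dimensions up to $n^{1-\eta}$, and no preliminary estimator is assumed (Theorem 8).
- **A matching lower bound**: This variance is locally asymptotically minimax, whether or not the Fisher information is finite (Theorem 9).

Section 2 describes the model and corrects the fixed-grid result. Section 3 develops the estimator and its theory, Section 4 evaluates the bound in examples, and Section 5 concludes.

## 2 Overview of quantile combination under heteroscedasticity

We observe
$$y_i=x_i^\top\beta+(x_i^\top\gamma)\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $x_i\in\mathbb R^p$ and $x_i^\top\gamma>0$. The errors are i.i.d. with a fixed distribution function $F$ and are independent of the covariates. The dimension, the coefficients and the design may change with $n$. Let $\xi(u)=\inf\{t:F(t)\ge u\}$. For a fixed $\tau\in(0,1)$, write $\xi=\xi(\tau)$. The target is $\beta_\tau=\beta+\xi\gamma$.

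Put $z_i=x_i/(x_i^\top\gamma)$ and $Q=n^{-1}\sum_i\mathbb E z_iz_i^\top$. Since $z_i^\top\gamma=1$,
$$n^{-1}\sum_i\mathbb Ez_i=Q\gamma,\qquad \gamma^\top Q\gamma=1,\qquad Q^{-1}-\gamma\gamma^\top\succeq0.\tag{2}$$
When $f_u=F'(\xi(u))>0$, let $\varphi_u(e)=\{u-\mathbb I(e\le\xi(u))\}/f_u$. With $h=\tau(1-\tau)/f_\tau^2$, define
$$V(s)=s\,(Q^{-1}-\gamma\gamma^\top)+h\,\gamma\gamma^\top .$$

For fixed $p$ and a nonrandom design, the analysis of Kim and Jung rests on Theorem 2.1 of Koenker and Zhao (1994). It gives, for the weighted regression quantiles,
$$\hat\beta_u-\beta_u=n^{-1}Q^{-1}\sum_i z_i\varphi_u(\epsilon_i)+o_p(n^{-1/2}).\tag{3}$$
A single quantile therefore has asymptotic covariance $hQ^{-1}=V(h)$.

Take a finite grid $\{\tau_k\}$, and let $H$ be the covariance matrix of $(\varphi_{\tau_k}(\epsilon))_k$. Call $w$ *feasible* if $\sum w_k=1$ and $\sum w_k\xi(\tau_k)=\xi$. Kim and Jung use $\sum\hat w_k\hat\beta_{\tau_k}$, where $\hat w$ estimates the feasible minimizer $w$ of $w^\top Hw$ and satisfies
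$$\sum\hat w_k=1,\qquad\sum\hat w_k\hat\xi(\tau_k)=\hat\xi(\tau).\tag{4}$$
Here $\hat\xi(u)$ is the sample quantile of the residuals $(y_i-x_i^\top\hat\beta)/x_i^\top\hat\gamma$. The preliminary estimators $\hat\beta,\hat\gamma$ are root-$n$ consistent for $\beta,\kappa\gamma$, for some $\kappa>0$. Their Theorem 3(ii) asserts the covariance $(w^\top Hw)Q^{-1}$. The correct covariance is the following.

**Proposition 1.** *In this setting, suppose that $Q$ has a positive definite limit, $\max_i\|z_i\|=o(\sqrt n)$, $f_u>0$ at $\tau$ and on the grid, and (3) holds on the grid. If $\hat w\to_p w$ and (4) holds, then*
$$\sqrt n\Big(\sum_k\hat w_k\hat\beta_{\tau_k}-\beta_\tau\Big)\to_d N\big(0,\lim V(w^\top Hw)\big).$$

*Proof.* Bars denote sample means. Uniformly over bounded $v$,
$$n^{-1/2}\sum_i\big[\mathbb I\{\epsilon_i\le\xi(u)+n^{-1/2}z_i^\top v\}-\mathbb I\{\epsilon_i\le\xi(u)\}\big]=f_u\bar z^\top v+o_p(1).$$
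Chebyshev's inequality proves this for fixed $v$, together with its analogue for $z_i^\top v\pm\eta\|z_i\|$. Monotonicity and a finite $\eta$-net then give uniformity.

Take $v=\sqrt n\{\hat\beta-\beta+\xi(u)(\hat\gamma/\kappa-\gamma)\}+t\hat\gamma/\kappa$. The first indicator now says that the $i$th residual is at most $\{\xi(u)+t/\sqrt n\}/\kappa$. Inverting in $t$ gives
$$\kappa\hat\xi(u)=\xi(u)+\bar\varphi_u-\bar z^\top(\hat\beta-\beta)-\xi(u)\bar z^\top(\hat\gamma/\kappa-\gamma)+o_p(n^{-1/2}).$$
Let $\varphi_w=\sum w_k\varphi_{\tau_k}$. Substitution in (4) yields $\sum\hat w_k\xi(\tau_k)-\xi=\bar\varphi_\tau-\bar\varphi_w+o_p(n^{-1/2})$. Hence
$$\begin{aligned}\sum\hat w_k\hat\beta_{\tau_k}-\beta_\tau&=\sum\hat w_k(\hat\beta_{\tau_k}-\beta_{\tau_k})+\gamma\Big\{\sum\hat w_k\xi(\tau_k)-\xi\Big\}\\&=n^{-1}\sum_i\{(Q^{-1}z_i-\gamma)\varphi_w(\epsilon_i)+\gamma\varphi_\tau(\epsilon_i)\}+o_p(n^{-1/2}).\end{aligned}$$
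The Lindeberg theorem and (2) finish the proof. □

The gap in the original argument is at its equation (16), where $\hat\beta_{\tau_k}-\beta_\tau$ is of order one rather than $n^{-1/2}$. The case $p=1$, $x_i=1$ gives a direct check. There (4) makes the combined estimator equal to the sample $\tau$-quantile, so combining gains nothing.

From now on we use only the following conditions.

(B1) The $x_i$ are independent, and may be nonrandom. The matrix $Q$ is positive definite, and for constants $q>2$ and $L$, we have $n^{-1}\sum_i\mathbb E|u^\top z_i|^q\le L(u^\top Qu)^{q/2}$ for all $u$.

(B2) For a known positive integer $M$, $p=O(n^{1-2/q-1/M})$.

(B3) For some real $m\ge1$, $F(\xi+t)=P(t)+o(|t|^m)$ as $t\to0$. Here $P$ is a polynomial of degree at most $m$, with $P(0)=\tau$ and $P'(0)=f_\tau>0$.

For $m=1$, (B3) says only that $F'(\xi)>0$. The design conditions of Kim and Jung imply (B1) and (B2) with $q=M=3$. For uniformly sub-Gaussian $Q^{-1/2}z_i$, (B1) holds for every $q$, so (B2) admits $p=O(n^{1-\eta})$ for any $\eta>0$.

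## 3 Efficient combination targeting a specific quantile

### 3.1 The optimal variance

We replace the weight vector by a function, in the spirit of Huber's (1964) variational definition of Fisher information. Let $\Psi$ consist of the $C^1$ functions whose derivative has compact support. Define
$$D\psi=\mathbb E\{\psi'(\epsilon)(1,\epsilon)^\top\},\qquad \delta=(1,\xi)^\top,\qquad s^*=\inf\{\operatorname{Var}\psi(\epsilon):\psi\in\Psi,\ D\psi=\delta\}.$$
The map $D$ is onto $\mathbb R^2$, as is seen by concentrating $\psi'$ near two different support points of $F$.

Let $\mathcal N$ be the closure of $\ker D$ in $L_2(F)$. It contains the constants. The projection of $\psi\in\Psi$ on $\mathcal N^\perp$ depends only on $D\psi$, and does so linearly. It therefore equals $(D\psi)^\top S$ for a centered pair $S=(S_1,S_2)^\top$. With $\Sigma=\mathbb ESS^\top$ and $d=D\psi$, orthogonality gives
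$$\operatorname{Var}\psi=d^\top\Sigma d+\operatorname{Var}(\psi-d^\top S),\qquad \mathbb E(S\psi)=\Sigma d.\tag{5}$$
For each $d$, the last variance can be made arbitrarily small by adding elements of $\ker D$. Thus $s^*=\delta^\top\Sigma\delta$, which is the variance of $\psi^*=\delta^\top S$.

Fix a $C^\infty$ distribution function $\Phi$ such that $\Phi'$ is supported in $[-1,1]$ and $\sum_{k\in\mathbb Z}\Phi'(t-k)=1$. For example, let $\Phi'$ be the convolution of the uniform density on $[-1/2,1/2]$ with a smooth density supported there.

**Lemma 2.** *For every finite grid with all $f_{\tau_k}>0$ and every feasible $w$, we have $s^*\le w^\top Hw$. Hence $V(s^*)\preceq V(w^\top Hw)$ and $V(s^*)\preceq hQ^{-1}$.*

*Proof.* Let $\psi_\eta(e)=\sum_k w_kf_{\tau_k}^{-1}\Phi\{(e-\xi(\tau_k))/\eta\}$. As $\eta\downarrow0$, integration by parts gives
$$\eta^{-1}\mathbb E\Phi'\Big(\frac{\epsilon-\xi(\tau_k)}\eta\Big)=-\int\Phi''(t)\frac{F(\xi(\tau_k)+\eta t)-\tau_k}{\eta}\,dt\to f_{\tau_k}.$$
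So $D\psi_\eta\to\delta$, while $\operatorname{Var}\psi_\eta\to w^\top Hw$. Apply (5) and (2). The last inequality is the case of the grid $\{\tau\}$. □

### 3.2 Definition

For a $p\times2$ matrix $\theta=(b,g)$, let $r_i(\theta)=(y_i-x_i^\top b)/x_i^\top g$. When $p$ is large, a function of estimated residuals can have bias far above $n^{-1/2}$. We remove it with a finite-difference form of the Taylor estimator of Koltchinskii and Li (2023). Their method assumes base estimators that are root-$n$ consistent in each direction. We produce such estimators by recursion.

By Lagrange interpolation, there are numbers $\varpi_0,\dots,\varpi_M$ such that $R'(0)=\sum_l\varpi_lR(l)$ for all polynomials $R$ of degree at most $M$. For a function $T$, put
$$\mathcal ET(\theta_0,\dots,\theta_M)=\sum_{k=0}^M\frac1{k!}\sum_{l_1,\dots,l_k=0}^M\varpi_{l_1}\cdots\varpi_{l_k}\,T\Big(\theta_0+\sum_{j=1}^kl_j(\theta_j-\theta_0)\Big).$$
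This is a fixed finite linear combination of values of $T$ at affine combinations of the $\theta_j$. We call these the *evaluation points*. The coefficients sum to one because $\sum_l\varpi_l=0$.

**Lemma 3.** *Let $R$ be a polynomial map of degree at most $M$ between spaces of dimension at most two, with coefficients bounded by $c$. If all $\|d_j\|\le1$, then*
$$\mathcal ER(d_0,\dots,d_M)=R(0)+R'(0)d_1+\sum_{j=1}^MA_jd_j,$$
*where $A_j$ depends only on $R,d_0,\dots,d_{j-1}$, and $\|A_j\|\le C_Mc\max_{l<j}\|d_l\|$.*

*Proof.* The difference formula is exact in each $l_j$, so
$$\mathcal ER=\sum_{k=0}^M\frac1{k!}R^{(k)}(d_0)[d_1-d_0,\dots,d_k-d_0].$$
Expand by multilinearity. By Taylor's formula, the terms involving only $d_0$ sum to $R(0)$. Group the others by the largest index $j$ for which $d_j$ occurs; each is linear in that $d_j$. The term from $k=1$ is $R'(0)d_1+\{R'(d_0)-R'(0)\}d_1$. Every term from $k\ge2$ has a further factor $d_l$ with $l<j$. □

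Take the complete $(M+1)$-ary tree with leaves at height $0$ and root at height $M+1$. Let $J-2$ be its number of internal nodes. Assign the observations to $J$ folds by independent uniform labels. Call two of the folds $\mathcal A$ and $\mathcal B$, and give one of the others to each internal node. Set $K=\lceil\log n\rceil$.

*Step 1 (initial fit).* Draw $\pi_1$ and $\pi_2$ uniformly from $(0,\tau)$ and $(\tau,1)$. For $\pi=\pi_1,\pi_2$, let $\tilde b_\pi$ minimize $\sup_v\Lambda_\pi(b,v)$, where
$$\Lambda_\pi(b,v)=\frac Jn\sum_{i\in\mathcal A}\Big[\mathbb I(x_i^\top v>0)\{\mathbb I(y_i<x_i^\top b)-\pi\}+\mathbb I(x_i^\top v<0)\{\pi-\mathbb I(y_i\le x_i^\top b)\}\Big].$$
This is a version of the regression depth quantile of Rousseeuw and Hubert (1999). Put $\tilde\theta=(\tilde\beta,\tilde\gamma)=(\tilde b_{\pi_1},\tilde b_{\pi_2}-\tilde b_{\pi_1})$, $\tilde z_i=x_i/x_i^\top\tilde\gamma$ and $\tilde r_i=r_i(\tilde\theta)$.

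*Step 2 (weights).* Let $\phi(e)=(\Phi(Ke-k))_{|k|\le K^2}$, a vector of smoothed quantile scores. On fold $\mathcal B$, let $\hat H$ be the identity plus the empirical covariance matrix of $\phi(\tilde r_i)$, and let $\hat B$ be the average of $\phi'(\tilde r_i)(1,\tilde r_i)$. Define
$$\hat W=\hat H^{-1}\hat B(\hat B^\top\hat H^{-1}\hat B)^{-1},\qquad\hat\psi=\hat W^\top\phi .$$
This adapts the weight formula of Xu and Zhao (2022) and Kim and Jung. As in score estimation by Cox (1985), no density estimate is inverted. On the same fold, let $\tilde\xi(\tau)$ be the sample $\tau$-quantile of the $\tilde r_i$, and let $\zeta$ be the average of the $\tilde z_i$. Put $\Pi=I-\tilde\gamma\zeta^\top$.

*Step 3 (recursion).* Each leaf returns $\tilde\theta$. An internal node with fold $\mathcal I$, whose children return $\theta_0,\dots,\theta_M$, returns $\mathcal ET(\theta_0,\dots,\theta_M)$, where
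$$T(\theta)=\theta+\sum_{i\in\mathcal I}c_i\,\hat\psi(r_i(\theta))^\top,\qquad c_i=\Pi\Big(\sum_{l\in\mathcal I}\tilde z_l\tilde z_l^\top\Big)^{-1}\tilde z_i .$$
Let $\hat\theta=(\hat b,\hat g)$ be the output of the root.

*Step 4 (target quantile).* Using the fold and the children of the root, let $\hat F(t)$ be $\mathcal E$ applied to $\theta\mapsto|\mathcal I|^{-1}\sum_{i\in\mathcal I}\mathbb I\{r_i(\theta)\le t\}$. Form $\hat b+\hat t_\tau\hat g$, where
$$\hat t_\tau=\inf\{t\ge\tilde\xi(\tau)-1/K:\hat F(t)\ge\tau\}.$$
Fits of this form were used to prevent crossing by He (1997).

Finally, rotate the roles of the folds cyclically and let $\hat\beta^*_\tau$ be the average of the $J$ results, as in the sample splitting of Schick (1986). If a required inverse does not exist, set $\hat\beta_\tau^*=0$. The proofs below show that this has probability tending to zero. The construction uses neither $F$ nor $m$.

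### 3.3 Estimation of weights

We assume (B1)–(B3) throughout Sections 3.3 and 3.4.

A monotone function is differentiable almost everywhere, so $\xi(\cdot)$ almost surely has a finite derivative at $\pi_1$ and $\pi_2$. Also $\xi(\pi_1)\le\xi<\xi(\pi_2)$. We condition on such a pair; dominated convergence removes the conditioning in Theorem 8.

The claims of that theorem are unaffected by an increasing affine change of $\epsilon$, with the corresponding change of $\beta,\gamma$, or by a linear change of covariates. We may therefore assume
$$\xi(\pi_1)=0,\qquad\xi(\pi_2)=1,\qquad Q=I,\qquad\text{and so}\quad\|\gamma\|=1.$$
Matrix norms are operator norms, and $C$ denotes a constant that may change between occurrences. Write $\rho=\sqrt{p/n}$, $\ell=n^{1/q}\rho$ and $\alpha=n^{-1/(2M+1)}$. Condition (B2) says $\ell=O(n^{-1/(2M)})$, so
$$K^C\ell=o(\alpha)\ \text{ for every }C,\qquad\alpha^{M+1}=o(n^{-1/2}).\tag{6}$$

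**Lemma 4.** *Let $\mathcal I$ be a fold of size $N$.*

*(i) $N/n\to_p1/J$, $\max_i\|z_i\|=O_p(\sqrt n\,\ell)$, and $\|N^{-1}\sum_{\mathcal I}z_iz_i^\top-I\|=o_p(1)$. In particular, $\|N^{-1}\sum_{\mathcal I}z_i-\gamma\|=o_p(1)$.*

*(ii) If $u$ depends only on the labels and the observations outside $\mathcal I$, then $\sum_{\mathcal I}|z_i^\top u|^q=O_p(n)\|u\|^q$. Hence $\max_{\mathcal I}|z_i^\top u|=O_p(n^{1/q})\|u\|$.*

*Proof.* Part (ii) follows from (B1) and the conditional Markov inequality.

For (i), (B1) and Hölder's inequality give $\sum\mathbb E\|z_i\|^q\le Lnp^{q/2}$. This bounds the maximum and shows that $\sum\mathbb P(\|z_i\|^2>n\alpha^2)\le L(\ell/\alpha)^q\to0$. The matrices
$$(J/n)\,z_iz_i^\top\,\mathbb I(i\in\mathcal I,\ \|z_i\|^2\le n\alpha^2)$$
are independent, positive semidefinite and bounded in norm by $J\alpha^2$. By Hölder's inequality, the mean of their sum is $I+o(1)$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) bounds the probability that the sum has an eigenvalue outside $[1-\eta,1+\eta]$ by $2p\exp(-c_\eta/\alpha^2)\to0$. For the last claim of (i), multiply by $\gamma$. □

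**Lemma 5.** $\|\tilde\theta-(\beta,\gamma)\|=O_p(\rho)$.

*Proof.* The summands of $\Lambda_\pi$ are fixed linear combinations of indicators of intersections of at most two half-spaces. These sets have VC dimension $O(p)$. The VC maximal inequality (Vershynin, 2018, Theorem 8.3.23), whose proof uses only independence, gives $\sup_{b,v}|\Lambda_\pi-\mathbb E\Lambda_\pi|=O_p(\sqrt{p/n})$.

Since $F(\xi(\pi)-)\le\pi\le F(\xi(\pi))$, we have $\mathbb E\Lambda_\pi(\beta_\pi,v)\le0$ for all $v$. On the other hand,
$$\mathbb E\Lambda_\pi(\beta_\pi+v,v)=n^{-1}\sum_i\mathbb E\chi(z_i^\top v),$$
where $\chi(t)=F((\xi(\pi)+t)-)-\pi$ for $t>0$, $\chi(t)=\pi-F(\xi(\pi)+t)$ for $t<0$, and $\chi(0)=0$. The bound $|\xi(\pi+s)-\xi(\pi)|\le C|s|$ for small $s$, with monotonicity, gives $\chi(t)\ge c\min(|t|,1)$.

For a unit vector $u$, Hölder's inequality gives
$$1\le\tfrac14+L^{2/q}\Big\{n^{-1}\sum_i\mathbb P(|z_i^\top u|>\tfrac12)\Big\}^{1-2/q}.$$
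Hence $\mathbb E\Lambda_\pi(\beta_\pi+v,v)\ge c'\min(\|v\|,1)$. Comparing the criterion at $\tilde b_\pi$ and at $\beta_\pi$ yields $\min(\|\tilde b_\pi-\beta_\pi\|,1)=O_p(\rho)$. Finally, $\beta_{\pi_1}=\beta$ and $\beta_{\pi_2}=\beta+\gamma$. □

We will use one elementary bound repeatedly. Let $\chi$ be any of $\phi_k$, $\phi_k\phi_l$, $\phi_k'$ or $e\mapsto e\phi'_k(e)$. Then $\chi'$ vanishes outside $[-K-1,K+1]$. By the chain rule, for derivatives in $d$ of order at most $M+1$,
$$\sup_{e\in\mathbb R,\ \|d\|\le1/2}\Big|\partial_d\,\chi\Big(\frac{e-d_1}{1+d_2}\Big)\Big|=O(K^C).\tag{7}$$

The next lemma is the counterpart of the consistency of the weights in Theorem 3(i) of Kim and Jung. Integrals under $F$ treat $\hat\psi$ as fixed.

**Lemma 6.** *We have $\|\hat W\|=O_p(1)$,*
$$\int\hat\psi'(e)(1,e)\,dF(e)=I_2+O_p(K^C\ell),\qquad\operatorname{Var}_F(\hat\psi_j-S_j)=o_p(1)\quad(j=1,2).$$
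*Moreover, $\|\zeta-\gamma\|=o_p(1)$ and $\tilde\xi(\tau)-\xi=O_p(\ell)$.*

*Proof.* On $\mathcal B$ we have $\tilde r_i=(\epsilon_i-d_{i1})/(1+d_{i2})$ and $\tilde z_i=z_i/(1+d_{i2})$, where $d_i=\{\tilde\theta-(\beta,\gamma)\}^\top z_i$. Lemmas 4 and 5 give $\max\|d_i\|=O_p(\ell)$. The claim for $\zeta$ follows from Lemma 4(i). The claim for $\tilde\xi(\tau)$ follows because the sample $\tau$-quantile of the errors is $\xi+O_p(n^{-1/2})$.

Let $H_0=I+\operatorname{Cov}\phi(\epsilon)$ and $B_0=\mathbb E\phi'(\epsilon)(1,\epsilon)$. By (7) and Chebyshev's inequality,
$$\|\hat H-H_0\|+\|\hat B-B_0\|=O_p(K^C\ell).\tag{8}$$

Fix $\eta>0$. Choose $\psi_1,\psi_2\in\Psi$ such that $D\psi_j$ is the $j$th unit vector $\mathbf e_j$ and $\operatorname{Var}\psi_j\le\Sigma_{jj}+\eta$. Let $W$ have entries $K^{-1}\psi_j'(k/K)$, so that $\|W\|^2=O(1/K)$. The $j$th coordinate of $W^\top\phi$ has derivative $\sum_k\psi_j'(k/K)\Phi'(Ke-k)$. This converges uniformly to $\psi_j'$ and is supported in a fixed compact set. Therefore $B_0^\top W\to I_2$ and $W^\top H_0W\to\operatorname{Cov}(\psi_1,\psi_2)$. By (8), $\hat B^\top W\to_pI_2$, so $\hat B$ has rank two with probability tending to one.

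The $j$th column $\hat w_j$ of $\hat W$ minimizes $w^\top\hat Hw$ subject to $\hat B^\top w=\mathbf e_j$. Comparison with $W(\hat B^\top W)^{-1}\mathbf e_j$ gives
$$\|\hat w_j\|^2\le\hat w_j^\top\hat H\hat w_j\le\Sigma_{jj}+\eta+o_p(1).$$
Now (8) yields $D\hat\psi_j=\mathbf e_j+O_p(K^C\ell)$ and $\operatorname{Var}_F\hat\psi_j\le\Sigma_{jj}+\eta+o_p(1)$. Since $\eta$ is arbitrary, (5) completes the proof. □

### 3.4 Asymptotic properties

The recursion preserves $\zeta^\top\theta$, so we center it at the version of $(\beta,\gamma)$ with that normalization. Put
$$\kappa=1/\zeta^\top\gamma,\qquad\mu=\kappa\zeta^\top(\tilde\beta-\beta),\qquad\theta^\circ=(\beta+\mu\gamma,\ \kappa\gamma),\qquad\xi^\circ=(\xi-\mu)/\kappa .$$
Since $\zeta^\top\tilde\gamma=1$, we have $|\mu|+|\kappa-1|=O_p(\rho)$. Also $\zeta^\top\theta^\circ=\zeta^\top\tilde\theta$ and $\beta_\tau=\theta^\circ(1,\xi^\circ)^\top$.

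Call a random vector *external* to a node if it depends only on the labels and on observations outside the folds of that node and its descendants.

**Lemma 7.** *Let a node of height $k\ge1$ have fold $\mathcal I$ of size $N$ and output $\theta^\circ+\Delta$. Then $\zeta^\top\Delta=0$ and*
$$\Delta=N^{-1}\sum_{i\in\mathcal I}(z_i-\gamma)S(\epsilon_i)^\top+\mathcal R,$$
*where $\|\mathcal R\|=o_p(\rho)$ and $u^\top\mathcal R=o_p(n^{-1/2}+\alpha^{k+1})$ for every sequence of external vectors with $\|u\|\le1$. Consequently,*
$$\zeta^\top\Delta=0,\qquad\|\Delta\|=O_p(\rho),\qquad u^\top\Delta=O_p(n^{-1/2}+\alpha^{k+1}).\tag{9}$$

*Proof.* The expansion implies (9) by Lemma 4(i) and a conditional variance calculation. The leaves satisfy (9) with $k=0$. We argue by induction, assuming (9) for the children's outputs $\theta_j=\theta^\circ+\Delta_j$.

*Decomposition.* Let $Z$ have rows $z_i^\top$, and let $\mathbf C$ have columns $c_i$, for $i\in\mathcal I$. We have $\tilde z_i=\omega_iz_i$, where $\omega_i=1/z_i^\top\tilde\gamma$ and $\max|\omega_i-1|=O_p(\ell)$. Lemmas 4–6 give
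$$\|Z\|=O_p(\sqrt n),\qquad\|\mathbf C-N^{-1}(I-\gamma\gamma^\top)Z^\top\|=o_p(n^{-1/2}),\qquad\|\mathbf C\|=O_p(n^{-1/2}).\tag{10}$$
Since $\tilde z_i^\top\tilde\gamma=1$, there are also the exact identities
$$\sum c_i\tilde z_i^\top=\Pi,\qquad\sum c_i=\Pi\tilde\gamma=0,\qquad\zeta^\top c_i=0.$$
The third shows that $\zeta^\top\Delta=0$.

For an evaluation point $\theta$, put $d_i(\theta)=(\theta-\theta^\circ)^\top z_i\in\mathbb R^2$. By Lemma 4(ii), $\max_i\|d_i(\theta)\|=O_p(\ell)$. Define
$$G(d)=\int\hat\psi\Big(\frac{e-\mu-d_1}{\kappa+d_2}\Big)dF(e),\qquad R_i(d)=\omega_id+G(d)-G(0),$$
and $X_i(\theta)=\hat\psi(r_i(\theta))-G(d_i(\theta))$. Because $\Pi(\theta-\theta^\circ)=\theta-\theta^\circ$, the first two identities give
$$T(\theta)-\theta^\circ=\sum_ic_iR_i(d_i(\theta))^\top+\sum_ic_iX_i(\theta)^\top.\tag{11}$$
We apply $\mathcal E$ to each sum.

*The first sum.* By (7) and Lemma 6, the derivatives of $G$ up to order $M+1$ are $O_p(K^C)$ near zero, and $G'(0)=-I_2+O_p(K^C\ell)$. So $R_i(0)=0$ and $\max_i\|R_i'(0)\|=O_p(K^C\ell)$. Apply Lemma 3 to the Taylor polynomial of $R_i$ of degree $M$, absorbing $R_i'(0)$ into the first coefficient. By (6), uniformly in $i$,
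$$\mathcal E[R_i\circ d_i]=\sum_{j=1}^MA_{ij}\Delta_j^\top z_i+o_p(n^{-1/2}),\qquad\max_{i,j}\|A_{ij}\|=o_p(\alpha),$$
and $A_{ij}$ is external to child $j$. By (10), the remainders contribute $o_p(n^{-1/2})$ in norm to (11), and the terms with $A_{ij}$ contribute $o_p(\alpha\rho)$ in norm.

The latter terms are smaller in a given direction. Each coordinate of $\sum_i(u^\top c_i)A_{ij}\Delta_j^\top z_i$ is a sum of two terms, each an entry of some $v^\top\Delta_j$ with
$$v=\sum_i(u^\top c_i)(A_{ij})_{ll'}\,z_i .$$
This $v$ is external to child $j$, and $\|v\|\le\|Z\|\|\mathbf C\|\max_i\|A_{ij}\|=o_p(\alpha)$. The induction hypothesis, applied to $v/\|v\|$, gives $v^\top\Delta_j=o_p\{\alpha(n^{-1/2}+\alpha^k)\}$. Thus the first sum satisfies both bounds claimed for $\mathcal R$.

*The second sum.* Condition on everything except the errors in $\mathcal I$. Then $X_i(\theta)$ is $\hat\psi(r_i(\theta))$ minus its mean. By (7), $\hat\psi(r_i(\theta))$ differs from $\hat\psi(\epsilon_i)$ by $O_p(K^C\ell)$, uniformly in $i$ and in the value of $\epsilon_i$. By Lemma 6, the variables $Y_i=\mathcal EX_i-S(\epsilon_i)$ are therefore conditionally independent and centered, with second moments that are uniformly $o_p(1)$. We have
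$$\sum_ic_i(\mathcal EX_i)^\top-\frac1N\sum_i(z_i-\gamma)S(\epsilon_i)^\top=\sum_ic_iY_i^\top+\sum_i\Big(c_i-\frac{z_i-\gamma}N\Big)S(\epsilon_i)^\top .$$
Note that $z_i-\gamma=(I-\gamma\gamma^\top)z_i$. By (10), the right side has conditional second moment $o_p(1/n)$ in direction $u$, and $o_p(p/n)$ in Frobenius norm. This completes the induction. □

**Theorem 8.** *Suppose (B1)–(B3) hold. Let $a=a_n$ be nonrandom with $a^\top Q^{-1}a=1$.*

*(i) The estimator satisfies*
$$a^\top(\hat\beta^*_\tau-\beta_\tau)=\frac1n\sum_{i=1}^na^\top\{(Q^{-1}z_i-\gamma)\psi^*(\epsilon_i)+\gamma\varphi_\tau(\epsilon_i)\}+o_p\Big(n^{-1/2}+|a^\top\gamma|(p/n)^{m/2}\Big).$$

*(ii) If $|a^\top\gamma|(p/n)^{m/2}=O(n^{-1/2})$ and $a^\top V(s^*)a\to\nu$, then*
$$\sqrt n\,a^\top(\hat\beta^*_\tau-\beta_\tau)\to_dN(0,\nu).$$

*(iii) If $p\to\infty$, then $(n/p)(\hat\beta^*_\tau-\beta_\tau)^\top Q(\hat\beta^*_\tau-\beta_\tau)\to_ps^*$.*

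*(iv) Keep Steps 1–3 fixed and apply Step 4 at every level $u\in(0,1)$. Let $x_1',\dots,x_n'$ be an independent copy of the design, which is the design itself if it is nonrandom. With probability tending to one, all the functions $u\mapsto x_i'^\top\hat\beta^*_u$ are nondecreasing.*

The rate condition in (ii) holds for every contrast when $p=O(n^{1-1/m})$. This includes fixed $p$ with $m=1$. Throughout the range (B2), and already for $m=1$, it holds whenever $|a^\top\gamma|=O(p^{-1/2})$. That is the typical size, because $\sum_j(a_j^\top\gamma)^2=1$ for every basis that is orthonormal with respect to $Q^{-1}$.

*Proof.* We keep the normalization of Section 3.3, under which $\|a\|$ is constant. We may assume $m\le\min(M,q)$. Indeed, (B3) implies its lower-order versions, and $\rho^{\min(M,q)}=O(n^{-1/2})$ by (B2).

(i) Fix one rotation. Let $\mathcal I$ be the root fold, $N$ its size, and $F_N$ the empirical distribution function of its errors. Put $\varepsilon_n=n^{-1/2}+\rho^m$. We first prove that
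$$\sup_{|s|\le2/K}\frac{|\hat F(\xi^\circ+s)-F_N(\xi)-f_\tau s|}{|s|+\varepsilon_n}=o_p(1).\tag{12}$$

For an evaluation point $\theta=(b,g)$, put $U_i=z_i^\top(\theta-\theta^\circ)(1,\xi^\circ)^\top$ and $k_i=z_i^\top g$. By (9) and Lemma 4(ii),
$$\max_i(|U_i|+|k_i-1|)=O_p(\ell),\qquad N^{-1}\sum_i|U_i|^m=O_p(\rho^m).$$
We may thus assume $k_i\in[1/2,2]$ and $|U_i|\le1/K$. Then $r_i(\theta)\le\xi^\circ+s$ exactly when $\epsilon_i\le\xi+U_i+sk_i$.

Condition on everything except the errors in $\mathcal I$, and consider
$$\sum_i\big[\mathbb I(\epsilon_i\le\xi+U_i+sk_i)-\mathbb I(\epsilon_i\le\xi)\big],\qquad|s|\le2/K.$$
Only indices with $|\epsilon_i-\xi|\le5/K$ contribute, and their expected number is $O(n/K)$. Each first indicator is nondecreasing in $s$. After symmetrization, and given the errors, the process is therefore a sequence of partial sums of independent signs over these indices, minus one fixed sum of such signs. By Doob's inequality, the centered process has expected supremum $O(\sqrt{n/K})$. Hence, uniformly in $s$,
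$$\hat F(\xi^\circ+s)=F_N(\xi)-\tau+\mathcal E\Big[N^{-1}\sum_iF(\xi+U_i+sk_i)\Big]+o_p(n^{-1/2}).\tag{13}$$

By (B3), replacing $F(\xi+\cdot)$ by $P$ changes the average in (13) by $o_p(\rho^m+|s|^m)$. By the mean value theorem, $P(U_i+sk_i)=P(U_i)+f_\tau s+o_p(1)|s|$ uniformly.

Let $U_{ij}=z_i^\top\Delta_j(1,\xi^\circ)^\top$ be the value of $U_i$ at child $j$. Lemma 3 gives
$$\mathcal E[P(U_i)]=\tau+f_\tau U_{i1}+\sum_{j=1}^MA_{ij}U_{ij},$$
where $\max|A_{ij}|=o_p(1)$ and $A_{ij}$ is external to child $j$. Average over $i$ and use $\zeta^\top\Delta_1=0$. The result is $\tau+\sum_jv_j^\top\Delta_j(1,\xi^\circ)^\top$, where
$$v_j=N^{-1}\sum_iA_{ij}z_i+\mathbb I(j=1)f_\tau\Big(N^{-1}\sum_iz_i-\zeta\Big).$$
Each $v_j$ is external to child $j$ and has norm $o_p(1)$. The children have height $M$, so (6) and (9) show that the average is $\tau+o_p(n^{-1/2})$. This proves (12).

Let $s_0=\{\tau-F_N(\xi)\}/f_\tau=N^{-1}\sum_{\mathcal I}\varphi_\tau(\epsilon_i)=O_p(n^{-1/2})$, and fix $\eta>0$. By (12), with probability tending to one, $\hat F(\xi^\circ+s)<\tau$ on $[-2/K,s_0-\eta\varepsilon_n]$, and $\hat F(\xi^\circ+s_0+\eta\varepsilon_n)>\tau$. By Lemma 6, the search in Step 4 starts at an $s\in[-2/K,-1/(2K)]$ with probability tending to one. Therefore
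$$\hat t_\tau-\xi^\circ=N^{-1}\sum_{\mathcal I}\varphi_\tau(\epsilon_i)+o_p(\varepsilon_n).\tag{14}$$

Now write
$$\hat b+\hat t_\tau\hat g-\beta_\tau=(\hat\theta-\theta^\circ)(1,\hat t_\tau)^\top+\kappa\gamma(\hat t_\tau-\xi^\circ).\tag{15}$$
Insert Lemma 7 and (14), and use $\hat t_\tau\to_p\xi$ and $\kappa\to_p1$. This gives the expansion in (i) with the average over $\mathcal I$ in place of the full average. Each fold is the root exactly once and $JN/n\to_p1$, so averaging over the rotations proves (i).

(ii) Condition on the design. The leading term is a weighted sum of the i.i.d. square integrable pairs $(\psi^*(\epsilon_i),\varphi_\tau(\epsilon_i))$, and $\max_i|a^\top z_i|=o_p(\sqrt n)$. By Lemma 4(i), $n$ times its conditional variance is $a^\top V(s^*)a+o_p(1)$. The Lindeberg theorem applies.

(iii) By (14), (15) and the norm bound in Lemma 7,
$$\Big\|\hat\beta^*_\tau-\beta_\tau-n^{-1}\sum_i(z_i-\gamma)\psi^*(\epsilon_i)\Big\|=o_p(\rho).$$
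Let $\Gamma=n^{-1}\sum(z_i-\gamma)(z_i-\gamma)^\top$, so that $\|\Gamma-(I-\gamma\gamma^\top)\|=o_p(1)$. Expand $(np)^{-1}\|\sum(z_i-\gamma)\psi^*(\epsilon_i)\|^2$. Its diagonal part is a weighted sum of the $\psi^*(\epsilon_i)^2$. The weights total $\operatorname{tr}\Gamma/p\to_p1$ and their maximum is $O_p(\ell^2)$, so this part tends to $s^*$. The off-diagonal part is centered, with conditional variance at most $2s^{*2}\operatorname{tr}(\Gamma^2)/p^2=O_p(1/p)$.

(iv) Both constraints defining $\hat t_u$ tighten as $u$ increases, so $\hat t_u$ is nondecreasing. Since $\|\hat g-\gamma\|=O_p(\rho)$, the argument of Lemma 4(ii) gives $\max_i|x_i'^\top\hat g/x_i'^\top\gamma-1|=O_p(\ell)$. Hence, with probability tending to one, $x_i'^\top\hat g>0$ for all $i$ and all rotations. □

### 3.5 Optimality

**Theorem 9.** *Suppose (B1) and (B3) hold, $a^\top Q^{-1}a=1$, and $a^\top V(s^*)a\to\nu>0$. There are laws $\mathbb P_{n,t}$, $t\in\mathbb R$, of the form (1), with $\mathbb P_{n,0}$ the true law and with targets $\beta_{\tau,n,t}$, such that under $\mathbb P_{n,0}$,*
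$$\log\frac{d\mathbb P_{n,t}}{d\mathbb P_{n,0}}=tW_n-\frac{t^2\nu}2+o_p(1),\quad W_n\to_dN(0,\nu),\quad\sqrt n\,a^\top(\beta_{\tau,n,t}-\beta_\tau)\to t\nu.\tag{16}$$
*Consequently, for all estimators $T_n$ and every bounded continuous loss $\mathcal L\ge0$ that is a nondecreasing function of the absolute error,*
$$\sup_{\mathcal T\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{t\in\mathcal T}\ \mathbb E_{n,t}\mathcal L\{\sqrt n(T_n-a^\top\beta_{\tau,n,t})\}\ge\mathbb E\mathcal L\{N(0,\nu)\}.$$
*Under the conditions of Theorem 8(ii), $T_n=a^\top\hat\beta^*_\tau$ attains equality.*

*Proof.* The main point is that $\psi^*$ is always the score of an affine perturbation of the error, even when the location or scale score does not exist. Put $\lambda=\Sigma\delta$. By (5),
$$\mathbb E\{\psi^*(\epsilon)\psi(\epsilon)\}=\mathbb E\{(\lambda_1+\lambda_2\epsilon)\psi'(\epsilon)\}\quad(\psi\in\Psi),\qquad\lambda_1+\lambda_2\xi=s^*.\tag{17}$$
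Let $g_r(e)=e+r(\lambda_1+\lambda_2e)$. We claim that the laws of $g_r(\epsilon)$ are differentiable in quadratic mean (DQM) at $r=0$, with score $\psi^*$.

We use two classical facts. If a law $F_0$ satisfies $|\int\psi'dF_0|\le C\|\psi\|_{L_2(F_0)}$ for all compactly supported $C^1$ functions, then it has an absolutely continuous density $f_0$ with finite Fisher information (Huber, 1964, Theorem 3). Its location family is then DQM with score $-f_0'/f_0$ (Hájek, 1972).

If $\lambda=0$, then $\psi^*=0$ and the claim is trivial. If $\lambda_2=0\ne\lambda_1$, the claim follows directly from these facts and (17).

If $\lambda_2\ne0$, then $g_r$ is the dilation by $1+r\lambda_2$ about $e_0=-\lambda_1/\lambda_2$. Consider either open half-line bounded by $e_0$ that has positive mass. In (17), take $\psi(e)=\chi(\log|e-e_0|)$ on that half-line and zero elsewhere, with $\chi$ a compactly supported $C^1$ function. Then $(\lambda_1+\lambda_2e)\psi'(e)=\lambda_2\chi'(\log|e-e_0|)$. So the conditional law of $\log|\epsilon-e_0|$ has finite Fisher information, with location score $\psi^*/\lambda_2$. The dilation shifts this variable by $\log(1+r\lambda_2)$, and it preserves the masses of the two half-lines and of $\{e_0\}$. Hence the family is DQM with score $\psi^*\mathbb I(e\ne e_0)$. This score and $\psi^*$ are both centered, so they agree $F$-almost surely. The claim follows.

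Let $p_r$ be the density of $g_r(\epsilon)$ with respect to a common dominating measure. If $F$ is replaced by $(1+s\varphi_\tau)F$, the density becomes $p_r\,(1+s\varphi_\tau\circ g_r^{-1})$. The function $\varphi_\tau$ is bounded and $F$-almost everywhere continuous. Expanding the square root therefore shows that this two-parameter family is DQM at $(0,0)$, with score $(\psi^*,\varphi_\tau)$.

Put $u=(Q^{-1}-\gamma\gamma^\top)a$ and $t_n=t/\sqrt n$. Define $\mathbb P_{n,t}$ by the parameters
$$\beta+t_n\lambda_1u,\qquad\gamma+t_n\lambda_2u,\qquad dF_t=\{1+t_n(a^\top\gamma)\varphi_\tau\}\,dF .$$
To keep the scales positive when $t\neq0$, condition each $x_i$ on $|z_i^\top u|\le n^c$, where $1/q<c<1/2$. By (B1), these events hold simultaneously with probability tending to one, so the likelihood ratio changes by a factor $1+o_p(1)$. A nonrandom design is unchanged for large $n$.

Given the design, $(y_i-x_i^\top\beta)/x_i^\top\gamma$ follows the two-parameter family at $(r,s)=t_n(z_i^\top u,a^\top\gamma)$. These parameters are uniformly $o_p(1)$ and their sum of squares is $O_p(1)$. For such an array from a DQM family, the log likelihood ratio equals the sum of the linear score terms minus half its variance, up to $o_p(1)$ (Le Cam's second lemma; see Le Cam and Yang, 2000). By (B1) and (2),
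$$n^{-1}\sum z_i^\top u=o_p(1),\qquad n^{-1}\sum(z_i^\top u)^2=1-(a^\top\gamma)^2+o_p(1).$$
This gives the first two parts of (16), with
$$W_n=n^{-1/2}\sum_i\{(z_i^\top u)\psi^*(\epsilon_i)+(a^\top\gamma)\varphi_\tau(\epsilon_i)\}.$$

Next, $F_t(\xi)=\tau-t_n(a^\top\gamma)f_\tau h$, and $dF_t/dF\to1$ uniformly. By (B3), the $\tau$-quantile of $F_t$ is $\xi+t_n(a^\top\gamma)h+o(n^{-1/2})$. With (17),
$$\sqrt n\,a^\top(\beta_{\tau,n,t}-\beta_\tau)=t\{s^*a^\top u+h(a^\top\gamma)^2\}+o(1)\to t\nu .$$

Thus the experiment is locally asymptotically normal with information $\nu$, and the parameter has derivative $\nu$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives the stated bound, with variance $\nu^2/\nu=\nu$.

Finally, under the conditions of Theorem 8(ii), $\sqrt n\,a^\top(\hat\beta^*_\tau-\beta_\tau)=W_n+o_p(1)$. By Le Cam's third lemma, $\sqrt n\,a^\top(\hat\beta^*_\tau-\beta_{\tau,n,t})\to_dN(0,\nu)$ under every $\mathbb P_{n,t}$. This gives equality. □

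For $a=Q\gamma$ the bound is $\nu=h$. So whenever $w^\top Hw<h$, no regular estimator has the covariance $(w^\top Hw)Q^{-1}$ asserted by Kim and Jung.

## 4 Examples

Suppose first that the Fisher information matrix $\mathcal F$ for location and scale is finite. Then $D\psi$ is the inner product of $\psi$ with the two scores, so $s^*=\delta^\top\mathcal F^{-1}\delta$. For standard normal errors, $s^*=1+\xi^2/2$.

Two of the four error laws simulated by Kim and Jung, Exp(1) and Gamma(2,1), have infinite information for location. For Gamma$(k,1)$ with $k\le2$, there are functions in $\Psi$ with $\mathbb E\psi'=1$ and arbitrarily small $L_2(F)$ norm. The first constraint in $D\psi=\delta$ therefore costs nothing. The second reads $\mathbb E\{(\epsilon-k)\psi(\epsilon)\}=\xi$, so $s^*=\xi^2/k$.

For uniform errors on $(0,1)$, $D\psi=(\psi(1)-\psi(0),\,\psi(1)-\mathbb E\psi)^\top$. Both constraints can be met near the endpoints, and $s^*=0$.

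Table 1: Optimal variance ratio $s^*/h$ relative to a single regression quantile, for contrasts with $a^\top\gamma=0$

| Error law | $\tau=0.1$ | $\tau=0.5$ | $\tau=0.9$ |
|---|---|---|---|
| N(0,1) | 0.62 | 0.64 | 0.62 |
| Exp(1) | 0.10 | 0.48 | 0.59 |
| Gamma(2,1) | 0.15 | 0.55 | 0.53 |
| Uniform | 0 | 0 | 0 |

The gain over a fixed grid can be large. For Exp(1), $H_{kl}=\min\{\tau_k/(1-\tau_k),\tau_l/(1-\tau_l)\}$. Every grid within $[0.05,0.95]$, the range used by Kim and Jung, therefore has $w^\top Hw\ge1/19$. At $\tau=0.1$ this exceeds $4.7s^*$.

## 5 Conclusion

In the linear location-scale model, combining quantiles cannot improve the contrast $a=Q\gamma$. For contrasts with $a^\top\gamma=0$, it lowers the variance factor from $h$ to $s^*$, and no further. One estimator attains the bound without global regularity of the error law, and it continues to do so in dimensions up to $n^{1-\eta}$ for the contrasts covered by Theorem 8(ii).

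The results are asymptotic, and the construction was chosen for its generality. The number of folds grows quickly with $M$, and the initial depth fit is expensive to compute. Any initial fit satisfying Lemma 5 can replace it. We have not shown that the remainder $|a^\top\gamma|(p/n)^{m/2}$ is the smallest possible, and we do not determine the faster rates available when $s^*=0$.

## References

Bickel PJ (1982) On adaptive estimation. The Annals of Statistics 10:647–671

Chang W, Kuchibhotla AK (2026) Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470

Compton S, Schramm T (2026) Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402

Cox DD (1985) A penalty method for nonparametric estimation of the logarithmic derivative of a density function. Annals of the Institute of Statistical Mathematics 37:271–288

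Drost FC, Klaassen CAJ, Werker BJM (1997) Adaptive estimation in time-series models. The Annals of Statistics 25:786–817

Hájek J (1972) Local asymptotic minimax and admissibility in estimation. Proceedings of the Sixth Berkeley Symposium 1:175–194

He X (1997) Quantile curves without crossing. The American Statistician 51:186–192

He X, Pan X, Tan KM, Zhou WX (2023) Smoothed quantile regression with large-scale inference. Journal of Econometrics 232:367–388

Huber PJ (1964) Robust estimation of a location parameter. The Annals of Mathematical Statistics 35:73–101

Kim S, Jung Y (n.d.) Enhancing quantile estimation via quantile combination under heteroscedasticity. Manuscript, Korea University

Koenker R, Zhao Q (1994) L-estimation for linear heteroscedastic models. Journal of Nonparametric Statistics 3:223–235

Koltchinskii V, Li M (2023) Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129

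Le Cam L, Yang GL (2000) Asymptotics in Statistics, 2nd edn. Springer

Lin L, Su F, Mou W, Ding P, Wainwright MJ (2024) When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909

Portnoy S, Koenker R (1989) Adaptive L-estimation for linear models. The Annals of Statistics 17:362–381

Rousseeuw PJ, Hubert M (1999) Regression depth. Journal of the American Statistical Association 94:388–402

Schick A (1986) On asymptotically efficient estimation in semiparametric models. The Annals of Statistics 14:1139–1151

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12:389–434

van der Vaart AW, Wellner JA (1996) Weak Convergence and Empirical Processes. Springer

Vershynin R (2018) High-Dimensional Probability. Cambridge University Press

Wang Q, Gao C (2026) Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749

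Wang Z, Chen K, Lin Y, Ying Z (n.d.) Semiparametric efficient estimation of quantile regression. Statistica Sinica, doi:10.5705/ss.202024.0378

Xu Z, Zhao Z (2022) Efficient estimation for models with nonlinear heteroscedasticity. Journal of Business & Economic Statistics 40:1498–1508

Zhao Z, Xiao Z (2014) Efficient regressions via optimally combining quantile information. Econometric Theory 30:1272–1314
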